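\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Robot}{\mathcal{R}}
\DeclareMathOperator{\conv}{conv}

\title{Patrolling Convex Regions:\\ Memory Depends on the Slopes of the Walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with a compass and one bit of memory can patrol every box in $\Z^d$. We study the memory a deterministic agent needs when the box is replaced by a convex region, meaning a finite, connected set $\{x\in\Z^d: Ax\le c\}$. Let $H$ bound the absolute values of the entries of the integer matrix $A$. For every fixed $d\ge5$, we show that the worst-case memory is $\Theta(\log H)$ bits. The upper bound holds in every fixed dimension, with sensing range $1$, however large the region is and however many walls it has. The lower bound holds even for an algorithm designed for the given region, with a sensing range as large as a small power of $H$. In particular, no finite automaton patrols all convex regions of $\Z^5$, and those with at most $n$ vertices can require $\Omega(\log n)$ bits, the same order as arbitrary bounded-degree graphs. The hard regions are necessarily thin in places: convex regions that are unions of unit cubes need only $O(d)$ bits.
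\end{abstract}

\section{Introduction}

An agent \emph{patrols} a graph if it keeps returning to every vertex. A basic question in robotics and in automata theory is how much memory this takes. For arbitrary anonymous graphs with $n$ vertices and bounded degree, the answer is $\Theta(\log n)$ bits \cite{AKLLR,FIPPP,Reingold}. Amir, Rabinovich and Bruckstein \cite{ARB} found that geometry can remove nearly all of this cost: an agent with a compass and one bit patrols every box $[n_1]\times\dots\times[n_d]$. They asked for the space complexity of other structured families of subgraphs of $\Z^d$. We answer this question, up to constant factors, for convex regions in every fixed dimension $d\ge5$.

Specifically, an agent $\Robot$ with $b$ bits of memory and sensing range $V$ moves by unit steps among the lattice points of a polytope $Ax\le c$. We assume these points form a connected graph, since otherwise patrolling is impossible. The integer matrix $A$ fixes the directions of the walls, and $c$ fixes their positions. The region has \emph{height} at most $H$ if $A$ can be chosen with entries in $[-H,H]$. Boxes have height $1$. How much memory does $\Robot$ need once the walls are allowed to tilt?

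One could hope that a constant amount still suffices. A polytope has no interior obstacles, whereas the classical traps for automata are mazes of winding passages. This hope fails in five dimensions. Theorem~\ref{thm:lower} gives, for all $b,V\ge1$, a convex region of $\Z^5$ whose size and height are polynomial in $2^bV$, and which no algorithm with $b$ bits and range $V$ can patrol. Conversely, Theorem~\ref{thm:upper} shows that for fixed $d$, one algorithm with $O(\log H)$ bits and $V=1$ patrols all convex regions of height at most $H$. So the memory bound remains independent of the size of the region, as it is for boxes. What it must grow with is the number of digits needed to describe the direction of a wall.

The lower bound has two parts. We first hide a graph of maximum degree three among the lattice points on the boundary of a polytope. In doing so we unavoidably let $\Robot$ obtain geometric information that may identify the nodes. We therefore need a trap that works even when $\Robot$ treats every node differently. We obtain one by counting the ways $\Robot$ can pass through a corridor, and combining seventeen corridors so that the expected count falls by a constant factor. If it did not fall, some of these passages would behave like Langton's ant, and a network of four junctions turns that ant back.

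The upper bound rests on a geometric fact. In fixed dimension, any two vertices of a convex region are joined by a path that stays within distance $H^{O(1)}$ of the segment between them. This lets $\Robot$ recognize the edges of a spanning tree by searching only its surroundings.

\subsection*{Related Work}

Budach \cite{Budach} proved that no finite automaton explores all planar mazes. Antelmann, Budach and Rollik \cite{ABR} constructed \emph{universal} traps, which defeat many automata at once, and Blum and Sakoda \cite{BS} constructed traps in three dimensions. The published lattice traps we know of are far from convex, and their size bounds are superpolynomial in the number of states. Blum and Kozen \cite{BK} showed that logarithmic memory suffices in the plane. The $\Omega(\log n)$ bound of Fraigniaud et al.\ \cite{FIPPP} uses abstract graphs whose nodes look alike, so it does not transfer to our setting. Building barriers recursively from smaller barriers is an established method for trapping teams of agents \cite{Rollik,DHK}. Our recursion instead lowers the number of through strands, which is the usual rank of a Brauer diagram. To obtain strands from an algorithm we walk around its configuration trees, following Sipser \cite{Sipser} and Lange, McKenzie and Tapp \cite{LMT}.

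Windisch \cite{Windisch} showed that every graph is the graph of lattice points of a polytope, when the dimension and the allowed moves may depend on the graph. Here both are fixed.

Our algorithm is a form of the reverse search of Avis and Fukuda \cite{AF}, with universal sequences \cite{AKLLR} for local navigation. The detour bound adapts Rackoff's method of ignoring large counters in vector addition systems \cite{Rackoff}. Related bounds are known for reversible systems \cite{Leroux}, and in terms of geometric dimension rather than the number of counters \cite{CGOSZ}. We also use two standard tools of integer programming: short improving vectors \cite{CGST} and the Steinitz lemma \cite{GS,EW}.

\section{Problem Statement}

We regard a set $X\subset\Z^d$ as a graph by joining points at Manhattan distance $1$.

\begin{definition}
A \textbf{convex region} is a finite, nonempty, connected set $X=\{x\in\Z^d:Ax\le c\}$, where $A$ and $c$ are integral. Its \textbf{height} is the least value of $\max|A_{ij}|$ over all such descriptions.
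\end{definition}

A finite set is \emph{lattice-convex} if it contains every lattice point of its convex hull. Convex regions are exactly the nonempty, connected, lattice-convex sets.

The agent is that of \cite{ARB}. At position $p$ its \emph{view} is
\[
\mathbb{S}(V,p)=\{p'-p: p'\in X,\ \|p'-p\|_1\le V\}.
\]
An \emph{algorithm} is any function that maps a view and one of $2^b$ memory states to a step along an edge and a new memory state. We also permit idle steps. This only strengthens the lower bound. In the upper bounds, consecutive idle steps can be merged with the move that follows them, since the view does not change.

\begin{definition}[\cite{ARB}]
An algorithm \textbf{patrols} $X$ if it visits every vertex of $X$ from every initial position and every initial memory state.
\end{definition}

\section{Patrolling with Too Little Memory}

We begin with the impossibility result.

\begin{theorem}\label{thm:lower}
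There is an absolute constant $C$ with the following property. For all integers $b,V\ge1$ there is a convex region $X\subset\Z^5$, whose number of vertices and height are at most $(2^bV)^C$, such that every algorithm with $b$ bits and sensing range $V$ misses some vertex of $X$, whatever its initial position and state.
\end{theorem}

The region is chosen before the algorithm, so knowing $X$ in advance does not help. We first turn graphs into convex regions. We then reduce the behavior of $\Robot$ to a combinatorial object called a routing, and finally construct graphs that block routings.

\subsubsection*{Hiding a Graph in a Convex Region}

Let $G$ be a simple graph with $n\ge2$ nodes and maximum degree at most $3$. Let $G'$ be obtained by replacing each edge with a path of four edges.

\begin{lemma}\label{lem:names}
The nodes of $G'$ can be given distinct \textbf{names} $(s,t)\in\Z^2$, with coordinates between $1$ and $n^{O(1)}$, such that:
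\begin{enumerate}[label=(\roman*)]
\item the names are corners of an increasing, concave polygonal chain, whose coordinates lie in the same range;
\item for each node, every subset of the names of its neighbors is lattice-convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Partition the nodes into clusters. Each original node is a cluster, each midpoint of an original edge is a cluster, and the neighbors of each original node form a cluster. The neighbors of any node now form either a cluster or a pair from two different clusters. Each cluster meets at most three such pairs.

Suppose there are $n'$ clusters. Put $W=100n'$, $Q=W^7$ and $k_i=2Qi/W$, so that $k_i\le Q/50$ for $i\le n'$. Give the members of cluster $i$ distinct points among
\[
c_{i,j}=\Bigl(Wi+\sigma_i+j,\;\; Qi^2+\tau_i+k_ij+\tfrac{j(j-1)}2\Bigr),\qquad j=0,1,2,
\]
where the integers $0\le\sigma_i\le5$ and $0\le\tau_i<W^6$ are chosen below. These three points span a triangle of area $1/2$, so every subset of them is lattice-convex.

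The slopes within cluster $i$ are $k_i$ and $k_i+1$. From $c_{i,2}$ to $c_{i+1,0}$, the horizontal increment lies in $[W-7,W+3]$ and the vertical increment lies in $[2Qi+0.9Q,\,2Qi+1.1Q]$. Since
\[
(k_i+1)(W+3)\le 2Qi+0.1Q\quad\text{and}\quad k_{i+1}(W-7)\ge 2Qi+1.8Q,
\]
this slope is strictly between $k_i+1$ and $k_{i+1}$. Hence the points are the corners of an increasing convex chain.

Choose $\sigma_i$ and $\tau_i$ in order of $i$. At most three pairs join cluster $i$ to earlier clusters. Their horizontal differences are positive and at most $W^2$. Choose $\sigma_i$ modulo $2$ so that at most one of these differences is even, and modulo $3$ so that at most one is divisible by $3$. We want the horizontal and vertical differences of each pair to be coprime. For a prime dividing some horizontal difference, this forbids at most three residues of $\tau_i$, and at most one if the prime is $2$ or $3$. The Chinese remainder theorem gives a suitable $\tau_i<W^6$. Every pair is then lattice-convex. Finally, negate both coordinates and translate.
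\end{proof}

\begin{lemma}\label{lem:rooms}
Fix $G$, a leaf $\ell$ of $G$, and $V\ge1$. For every connected subgraph $\Gamma$ of $G'$ containing $\ell$, there is a convex region $X(\Gamma)\subset\Z^5$ of size and height $(nV)^{O(1)}$. It is partitioned into a \textbf{yard} and one \textbf{room} per node of $\Gamma$, so that:
\begin{enumerate}[label=(\alph*)]
\item Each edge of $\Gamma$ corresponds to one edge between the two rooms, called a \textbf{door}. One further edge joins the room of $\ell$ to the yard. There are no other edges between parts.
\item For $u\ne\ell$, the room of $u$, its doors and the views from its vertices depend on $\Gamma$ only through the set of edges of $\Gamma$ at $u$.
\item All views belong to a set of $O(V^{12})$ views that depends only on $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Two planar sets.} Let $N_0$ consist of the lattice points with $t\ge0$ on or below the chain of Lemma~\ref{lem:names}. Let $P$ be one more than the largest $t$ in $N_0$, and let $L=2V+1$. Apply the linear map
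\[
(x,y)=\Phi(s,t)=(Ps+t)\,(L+1,-L)+s\,(1,-1).
\]
It has determinant $1$, so it preserves lattice-convexity. Put $N=\Phi(N_0)$. From now on, ``name'' means the image of a name under $\Phi$.

When we pass from a point of $N_0$ to a lexicographically larger one, $Ps+t$ increases and $s$ does not decrease. The increments of their images therefore satisfy
\begin{equation}\label{eq:thin}
\Delta y<0,\qquad 1\le\Delta(x+y)\le\frac{\Delta x}{L+1}.
\end{equation}
In particular, distinct points of $N$ differ by more than $2V$ in their $x$-coordinates.

Let $z_0=(x_0,y_0)$ be the coordinatewise minimum of $N$. With inequalities read coordinatewise, set
\[
U=\{z\in\Z^2: z_0\le z\le z'\text{ for some }z'\in\conv N\}.
\]
This set is lattice-convex and contains $N$. By Lemma~\ref{lem:names}(i), each name is the unique maximizer on $\conv N$ of
\[
t-\kappa s=(x+y)+(P+\kappa)\bigl(Lx+(L+1)y\bigr)
\]
for some $\kappa>0$. The coefficients of $x$ and $y$ are positive. So each name is an extreme point of $\conv U$ and a coordinatewise maximal point of $U$. After deleting any set of names from $U$, we can still walk left and down from each remaining point to $z_0$, so the remainder is connected. Write $U^\circ$ and $N^\circ$ for $U$ and $N$ with all names deleted.

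\emph{The region.} Let the neighbor of $\ell$ have name $\Phi(s,t)$. Choose $g=\Phi(s\pm1,0)\in N^\circ$. Then $g$ and that name form a lattice-convex pair. Split the bipartite graph $G'$ into left and right nodes, with $\ell$ on the left. Let $E\subset N\times N$ consist of:
\begin{itemize}
\item $(p,q)$ for each edge of $\Gamma$, where $p$ and $q$ name its left and right ends;
\item $(p,g)$, where $p$ is the name of $\ell$;
\item $(p,g)$ for each name $p$ that does not name a left node of $\Gamma$;
\item $(g,q)$ for each name $q$ that does not name a right node of $\Gamma$.
\end{itemize}
By Lemma~\ref{lem:names}(ii), every row and every column of $E$ indexed by a name is lattice-convex. Define $X=X(\Gamma)\subset\Z^2\times\Z^2\times\Z$ by
\[
X=\Bigl(\bigl((N\times U^\circ)\cup E\bigr)\times\{0\}\Bigr)\ \cup\ \Bigl(\bigl((U^\circ\times N)\cup E\bigr)\times\{1\}\Bigr).
\]

\emph{Convexity.} A lattice point of $\conv X$ lies in the convex hull of one of the two layers. By symmetry, let it be $(p,q,0)$. Then $p\in N$ and $q\in U$. If $q\in U^\circ$, the point is in $X$. Otherwise $q$ is a name, hence an extreme point of $\conv U$. Then $p$ lies in the convex hull of column $q$ of $E$, and so $(p,q)\in E$. Thus $X$ is lattice-convex.

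The set $X$ is full-dimensional and lies in a cube of side $(nV)^{O(1)}$. Each facet of its hull has a normal whose entries are $4\times4$ determinants of coordinate differences. This bounds both size and height.

\emph{Connectivity and (a).} For $p\in N$, call the set of points $(p,\cdot\,,0)$ of $X$ the left cell of $p$. Call the set of points $(\cdot\,,q,1)$ the right cell of $q$. Each cell is a copy of $U$ with some names deleted, so it is connected. By \eqref{eq:thin}, different cells of the same layer are not adjacent. The left cell of $p$ and the right cell of $q$ are adjacent precisely when $(p,q)\in E\cup(N^\circ\times N^\circ)$, and then by a single edge.

The room of a node is the left or right cell of its name, according to its side. The other cells form the yard. The cells indexed by $N^\circ$ form a complete bipartite graph, and every other cell of the yard is attached to a cell of $g$. Hence $X$ is connected and (a) holds.

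\emph{Property (b).} From the left cell of $p$, the agent sees only points whose first block is within distance $V$ of $p$. The only point of $N$ that close is $p$ itself. So these views depend on $E$ only through row $p$. Right cells are symmetric.

\emph{Property (c).} By \eqref{eq:thin},
\[
U=\{(x,y)\in\Z^2:x\ge x_0,\ y\ge y_0,\ x+y\le\theta(x)\}
\]
for a nondecreasing function $\theta$ of slope at most $1/(L+1)$. In a square window of side $2V$, the function $\lfloor\theta\rfloor$ rises at most once, by one. The pattern of $U$ in the window is therefore fixed by four parameters with $O(V)$ relevant values each: the positions of $x_0$ and $y_0$, the level of $\lfloor\theta\rfloor$, and the place where it rises. The window also contains at most one point of $N$, which may or may not be a name. This gives $O(V^6)$ patterns. A view is determined by two such patterns, the agent's layer, and at most one entry of $E$.
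\end{proof}

\subsubsection*{Routings}

\begin{definition}
A \textbf{routing} of even width $k$ on a graph gives each edge $k$ \textbf{tracks}. For each node and each set of edges at that node, it specifies a perfect matching of the tracks of those edges.

A \textbf{corridor} is a connected subgraph with two distinguished leaves, its \textbf{tips}. At each node other than the tips, apply the matching specified for the edges that the corridor has there. This joins the tracks into cycles and paths. The paths, called \textbf{strands}, begin and end at tips. A strand joining the two different tips is a \textbf{lane}. The \textbf{rank} of the corridor is its number of lanes.
\end{definition}

A corridor may contain cycles and dead ends, and the matchings at different nodes need not be related.

\begin{lemma}\label{lem:routing}
In the setting of Lemma~\ref{lem:rooms}, every algorithm with $K$ states and range $V$ determines a routing of width $4K$ on $G'$ with the following property. Let $B\subset\Gamma$ be a corridor whose non-tip nodes differ from $\ell$ and have no other edges in $\Gamma$. If $\Robot$ can travel through $B$ from the room of one tip to the room of the other, then $B$ has positive rank. The routing depends only on the action of the algorithm on the views in Lemma~\ref{lem:rooms}(c).
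\end{lemma}

\begin{proof}
A \emph{crossing} consists of a door, a direction through it, and the memory state just after the step. Each door has $2K$ crossings. Fix a node $u\ne\ell$ and its set of edges. By Lemma~\ref{lem:rooms}(b), each crossing into the room of $u$ determines the next crossing out, if there is one. Form a \emph{group} from each outgoing crossing together with the incoming crossings that lead to it. An incoming crossing after which $\Robot$ never leaves forms its own group. Order each group cyclically.

View groups as the nodes, and crossings as the edges, of an auxiliary multigraph. A track is a crossing with either of its two orientations, regardless of the direction in which $\Robot$ moves. Match a track pointing into a group with the next crossing of that group, pointing out. This defines the routing. Matchings at $\ell$, or for edge sets that occur in no $\Gamma$, are arbitrary.

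Form the auxiliary multigraph for $B$, letting each crossing at a tip end in a separate leaf. Direct the crossings as $\Robot$ moves. Every node then has out-degree at most one. The component containing a passage of $\Robot$ through $B$ has a node of out-degree zero, namely the leaf where the passage ends. This component has fewer edges than nodes, so it is a tree. Its strands are the pieces of the tour around the tree between consecutive tip leaves. The tree has leaves at both tips, so some piece is a lane.
\end{proof}

\subsubsection*{Lowering the Rank}

Take seventeen disjoint corridors. Five are \emph{links} $M_1,\dots,M_5$. Twelve are \emph{arms}, indexed by $(i,p)$ with $1\le i\le4$ and $p\in\Z/3\Z$. Each arm has an inner tip and an outer tip, and we call the outer tip \emph{port} $(i,p)$. Suppose the following \emph{joints} are available:
\begin{itemize}
\item for each $i$, a \emph{junction} $J_i$, which is a subdivided three-leaf star joining the inner tips of the arms $(i,0),(i,1),(i,2)$;
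\item for each port and each tip of a link, a \emph{wire}, which is a path joining the two.
\end{itemize}
A joint meets the corridors only at the tips it joins. Joints with no common tip are disjoint.

A \emph{wiring} consists of the seventeen corridors and a set of joints, no two sharing a tip. Unused tips are \emph{free}. An \emph{option} $o$ is a wiring together with an ordered pair of distinct free tips $\alpha,\beta$ in one component. The number $m$ of options is an absolute constant. Let $r(o)$ be the rank of that component, as a corridor with tips $\alpha,\beta$. Let $\rho(o)$ be the rank of the arm or link to which $\alpha$ belongs.

\begin{lemma}\label{lem:drop}
Let $\delta=25^{-30}$. For every routing,
\[
\sum_o r(o)\le\sum_o\rho(o)-\delta\cdot\operatorname{rank}(M_1).
\]
\end{lemma}

\begin{proof}
Here ``lane'' means a lane of one of the seventeen corridors. Each joint induces a perfect matching on the lanes of the corridors it joins. To find the partner of a lane, follow it into the joint. Continue through any strands that enter a corridor and return to the same tip, until another lane is entered. This matching does not depend on which other joints are present.

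A \emph{walk} in a wiring follows lanes and these matchings, and stops when it reaches a free tip. Call a lane \emph{bad} if, for some option, it is the first lane of a walk from $\alpha$ back to $\alpha$. Distinct strands from $\alpha$ to $\beta$ begin with distinct lanes, none of which starts such a walk in that option. Hence $\sum_o(\rho(o)-r(o))$ is at least the number of bad lanes.

Call two lanes adjacent if some joint matches them. A lane has at most $24$ neighbors. It therefore suffices to prove that every lane of $M_1$ is within distance $30$ of a bad lane. Suppose the lane $x_0$ of $M_1$ is not. Every lane considered below is within distance $30$ of $x_0$, as we check at the end. So we may use the following rule:
\begin{quote}
$(*)$ No walk has both ends at the same free tip if its component has another free tip.
\end{quote}
Applied to a wiring with a single joint, $(*)$ shows that the joint never matches two of these lanes from the same corridor.

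Let $x$ be a lane of a link, taken with a direction, and let $\bar x$ be its reverse. Wire the tip toward which $x$ points to port $(i,p)$, and add $J_i$. The walk runs from $x$ into arm $(i,p)$, and then into arm $(i,\,p+f_i(x,p))$ for some sign $f_i(x,p)=\pm1$. If we wire that arm to a different link, the walk continues along a directed lane $y$ of that link. We then write $x\to_i y$.

\emph{Step 1.} Suppose that $x\to_j y$, or that $x\to_j w\to_{j'}y$, where the links are distinct and the junctions are distinct. Let $J_i$ be another junction. We claim that the six signs $f_i(\bar x,p)$ and $f_i(y,p)$, for $p\in\Z/3\Z$, are all equal.

Add $J_i$. Wire the tip behind $x$ to port $(i,u)$, and the tip ahead of $y$ to port $(i,v)$, where $v\ne u$. The junction $J_j$ still has a free port. By $(*)$, the two ends of the walk cannot both reach the third port of $J_i$. For $v=u-1$ this excludes $f_i(\bar x,u)=+1$ together with $f_i(y,v)=-1$. For $v=u+1$ it excludes $f_i(\bar x,u)=-1$ together with $f_i(y,v)=+1$. Thus
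\[
f_i(y,u+1)\le f_i(\bar x,u)\le f_i(y,u+2)\qquad\text{for all }u\in\Z/3\Z.
\]
These inequalities form a cycle through all six signs, which proves the claim.

\emph{Step 2.} Given a directed link lane $w$ and an index $i$, choose $x\to_j w\to_{j'}y$ with three distinct links and with $i,j,j'$ distinct. Apply Step 1 to the pairs $(x,w)$, $(x,y)$ and $(w,y)$. It follows that $f_i(w,p)$ and $f_i(\bar w,p)$ have one common value for all $p$. Denote it by $\chi_i(w)$.

Suppose $x\to_j y$. Then $\chi_i(y)=\chi_i(x)$ for $i\ne j$, by Step 1. Reversing the passage through $J_j$ gives $\chi_j(y)=-\chi_j(x)$. So a walk that enters $J_j$ at port $p$ leaves at port $p+\chi_j$, and only the sign $\chi_j$ flips. This is the rule of Langton's ant \cite{Langton}, here on a graph of degree three.

\emph{Step 3.} Renumbering the ports of $J_i$ by $p\mapsto-p$ negates $\chi_i$. So we may assume $(\chi_1,\dots,\chi_4)=(-,+,+,+)$ on $x_0$. Use all four junctions, and wire each link between the two ports listed below. The free tips are $(1,0)$ and $(3,2)$. By Step 2, the walk through $x_0$ visits the links in the following order.
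\[
\begin{array}{c|c|c|c}
\text{link}&\text{from port}&\text{to port}&(\chi_1,\chi_2,\chi_3,\chi_4)\\\hline
M_1&(1,1)&(2,0)&(-,+,+,+)\\
M_2&(2,1)&(3,0)&(-,-,+,+)\\
M_3&(3,1)&(4,0)&(-,-,-,+)\\
M_4&(4,1)&(1,2)&(-,-,-,-)\\
M_1&(1,1)&(2,0)&(+,-,-,-)\\
M_5&(2,2)&(4,2)&(+,+,-,-)\\
M_4&(4,1)&(1,2)&(+,+,-,+)
\end{array}
\]
After the last row, the walk enters $J_1$ at port $2$ with $\chi_1=+1$, and ends at $(1,0)$. Followed backward from $x_0$, it enters $J_1$ at port $1$ with $\chi_1=-1$, and also ends at $(1,0)$. This contradicts $(*)$.

Finally, each arrow $\to_j$ uses three matchings, so the lanes in the table are within distance $18$ of $x_0$. Steps 1 and 2 use lanes at most five matchings further away.
\end{proof}

\begin{lemma}\label{lem:recursion}
There is an absolute constant $\varepsilon>0$ such that for every $h\ge0$ the following exist:
\begin{itemize}
\item a simple graph $G_h$ with $O(17^h)$ nodes, maximum degree at most $3$, and two distinguished leaves;
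\item a random corridor $B_h\subset G_h'$ with those leaves as tips.
\end{itemize}
For every routing of width $k$ on $G'_h$, the expected rank of $B_h$ is at most $k(1-\varepsilon)^h$.
\end{lemma}

\begin{proof}
Let $G_0$ be one edge, and let $B_0=G_0'$. To build $G_{h+1}$, take seventeen copies of $G_h$ and all the joints between their tips. Add two new tips, and a path from each new tip to each old tip. To control degrees, attach a private binary tree to every old and new tip by one edge. Route the paths that end at a tip through distinct leaves of its tree. Then the new tips are leaves, joints with no common tip are disjoint, and only a constant number of nodes have been added.

Choose a copy of $B_h$ in each of the seventeen subdivided graphs. Independently choose a uniformly random option $o$. Let $B_{h+1}$ be its component, extended by the paths from $\alpha$ and $\beta$ to the two new tips. Every lane of $B_{h+1}$ contains a strand from $\alpha$ to $\beta$, so its rank is at most $r(o)$.

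By Lemma~\ref{lem:drop}, the average of $r(o)$ is bounded by a fixed linear combination of the seventeen ranks. Its coefficients sum to $1-\delta/m$. They are nonnegative, because some option has $\alpha$ in $M_1$. Taking expectations proves the lemma by induction, with $\varepsilon=\delta/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $K=2^b$, and choose $h=O(\log K)$ with $4K(1-\varepsilon)^h\le1/2$. Let $\nu=O(V^{12})$ be the number of views in Lemma~\ref{lem:rooms}(c). There are ten directions and an idle step, so algorithms act on these views in at most $(11K)^{K\nu}$ ways.

Let $G$ be a chain of $\lambda=K\nu\lceil\log_2(11K)\rceil+1$ copies of $G_h$, with consecutive copies joined by an edge between tips. Let $\ell$ be the first tip. Let $\Gamma\subset G'$ consist of the joining paths and an independent random corridor $B_h$ in each copy.

Fix an algorithm and its routing from Lemma~\ref{lem:routing}. The routing does not depend on $\Gamma$. Hence the $\lambda$ ranks are independent, and each is positive with probability at most $1/2$. Since $(11K)^{K\nu}2^{-\lambda}<1$, some choice of $\Gamma$ contains a corridor of rank zero for every algorithm.

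Take $X=X(\Gamma)$. For a given algorithm, consider the rooms of the two tips of its rank-zero corridor. Every path between them passes through that corridor. By Lemma~\ref{lem:routing}, no run visits both rooms. Finally, $G$ has $(KV)^{O(1)}$ nodes, so Lemma~\ref{lem:rooms} gives the bounds on size and height.
\end{proof}

\section{Patrolling with $O(\log H)$ Bits of Memory}

We now show that the regions just constructed are as hard as their height permits, up to a constant factor in the memory. In this section $d$ is fixed, constants in $O(\cdot)$ depend only on $d$, and distances use the maximum norm.

Let $X=\{x\in\Z^d:Ax\le c\}$ be a convex region, where the entries of $A$ are at most $H\ge2$ in absolute value. We may assume that the rows of $A$ are distinct and nonzero, so there are at most $F=(2H+1)^d$ of them. The \emph{slack} of a row $a$ at $z$ is $c_a-a\cdot z$. One step changes it by at most $H$. The \emph{width} of $a$ is the difference between its largest and smallest slacks on $X$.

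The obstacle is that two nearby vertices might be joined only by a long detour. To bound detours, we first show that one can quickly get away from all walls of large width.

\begin{lemma}\label{lem:away}
For every integer $S\ge H$ there is an integer $S^+$, with $S\le S^+\le S^{O(1)}$, such that the following holds. From any vertex, at most $S^+$ steps in $X$ lead to a vertex where every row has slack greater than $S$ or width at most $S^+$.
\end{lemma}

\begin{proof}
Set $S_0=S$. For $1\le j\le d$, set $n_j=(F(S_{j-1}+1))^d$ and $S_j=S_{j-1}+Hn_j$. Take $S^+=S_d$. Say that a vertex has \emph{level} $j$ if the rows with slack at most $S_j$ there span a space of dimension at most $j$. Every vertex has level $d$, and a vertex of level $0$ is as required. Since $\sum_j n_j\le S^+$, it suffices to show that a vertex $z$ of level $j\ge1$ is either as required, or within $n_j$ steps of a vertex of level $j-1$.

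Let $I$ be the set of rows with slack at most $S_j$ at $z$. Let $Y\supset X$ be the set of lattice points satisfying the inequalities in $I$. Label each point of $Y$ by its slacks on $I$. Points with equal labels allow the same steps in $Y$, and those steps lead to equal labels. Call a label \emph{pinned} if its rows with slack at most $S_{j-1}$ span dimension $j$. Those rows then span all of $I$, so the label is determined by $j$ of them and their slacks. Hence there are at most $n_j$ pinned labels.

Suppose some vertex of $X$ has an unpinned label. A shortest walk in $Y$ from $z$ to an unpinned label repeats no label, so it has at most $n_j$ steps. Along it, rows outside $I$ keep slack greater than $S_j-Hn_j=S_{j-1}$. The walk therefore stays in $X$ and ends at level $j-1$.

Otherwise, each row of $I$ has at most $n_j$ different slacks on $X$. Since $X$ is connected, its width is at most $Hn_j\le S^+$. The other rows have slack greater than $S$ at $z$, so $z$ is as required.
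\end{proof}

We use the Steinitz lemma in the form proved in \cite{GS}. For any norm on $\mathbb{R}^d$, finitely many vectors of norm at most $r$ that sum to zero can be ordered so that every partial sum has norm at most $dr$.

\begin{lemma}\label{lem:detour}
Any two vertices $x,y$ are joined by a path in $X$ that stays within distance $H^{O(1)}$ of the segment $xy$.
\end{lemma}

\begin{proof}
Put $S(T)=7d^2H(T+1)^d$. Define $T_0=H$ and $T_{i+1}=S(T_i)^+$. Let $\mathcal{U}_i$ be the span of the rows of width at most $T_i$. These spaces are nested, so $\mathcal{U}_i=\mathcal{U}_{i+1}$ for some $i\le d$. Write $\mathcal{U}=\mathcal{U}_i$ and $T=T_i$. By Lemma~\ref{lem:away}, at most $T_{i+1}=H^{O(1)}$ steps lead from $x$ and $y$ to vertices $x'$ and $y'$ where all rows outside $\mathcal{U}$ have slack greater than $S(T)$. The same then holds on the whole segment $x'y'$.

Let $\Lambda=\Z^d\cap\mathcal{U}^\perp$ and $Y=X+\Lambda$. Every point of $Y$ satisfies the inequalities whose rows lie in $\mathcal{U}$. Since $\mathcal{U}$ has a basis of rows of width at most $T$, the set $Y$ consists of at most $q=(T+1)^d$ cosets of $\Lambda$. Whether a sequence of steps stays in $Y$ depends only on its starting coset. For each coset $u$ in $Y$, fix a sequence $P_u$ of fewer than $q$ steps that leads within $Y$ from the coset $[x']$ to $u$. Take $P_{[x']}$ to be empty.

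Choose any path $x'=z_0,\dots,z_n=y'$ in $X$. For $1\le j\le n$, define a \emph{loop}: follow $P_{[z_{j-1}]}$, make the step $z_j-z_{j-1}$, and follow $P_{[z_j]}$ backward. The loop has fewer than $2q$ steps, and its displacement $v_j$ lies in $\Lambda$. The $v_j$ sum to $y'-x'-w$, where $w$ is the displacement of $P_{[y']}$. So performing the loops in any order, followed by $P_{[y']}$, leads from $x'$ to $y'$ within $Y$.

Order the loops by applying the Steinitz lemma to the vectors $v_j$ minus their mean, which have norm at most $4q$. After each loop, the walk is within $4dq$ of the segment from $x'$ to $y'-w$. The entire walk is thus within $4dq+3q\le7dq$ of the segment $x'y'$. Over this distance a slack changes by at most $7d^2Hq=S(T)$. Hence the walk also satisfies the rows outside $\mathcal{U}$, and lies in $X$.
\end{proof}

Order $\Z^d$ lexicographically, and let $x^*$ be the smallest vertex of $X$. Write $\mathcal{Q}(x,R)=x+[-R,R]^d$.

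\begin{lemma}\label{lem:local}
There is an integer $R=H^{O(1)}$, depending only on $d$ and $H$, such that every vertex $x\ne x^*$ is joined to a smaller vertex by a path in $X\cap\mathcal{Q}(x,R)$.
\end{lemma}

\begin{proof}
We find a nearby smaller vertex as in \cite{CGST}. Let $a$ range over the rows of $A$ and the coordinate vectors. Consider the cone of vectors $v$ for which every $a\cdot v$ is zero or has the sign of $a\cdot(x^*-x)$. This cone is pointed. By Cramer's rule, it is generated by integer vectors of norm at most $d!H^d$.

Write $x^*-x=\sum\lambda_ig_i$ with $\lambda_i\ge0$, using at most $d$ generators. Split the sum into $\lfloor\lambda_i\rfloor$ copies of each $g_i$ and a remainder. All terms are integer vectors of the cone, of norm at most $d\cdot d!H^d$. Some term $v$ is lexicographically negative. For each row $a$, the number $a\cdot v$ lies between $0$ and $a\cdot(x^*-x)$, so $x+v\in X$. Apply Lemma~\ref{lem:detour} to $x$ and $x+v$.
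\end{proof}

Let $\pi(x)$ be the smallest vertex reachable from $x$ inside $X\cap\mathcal{Q}(x,R)$. By Lemma~\ref{lem:local}, the pairs $\{x,\pi(x)\}$ with $x\ne x^*$ form a tree $\mathcal{T}$ on all the vertices of $X$. The edges of $\mathcal{T}$ need not be edges of $X$. However, each tree neighbor of $x$ lies in $\mathcal{Q}(x,R)$ and is reachable from $x$ inside $X\cap\mathcal{Q}(x,2R)$. To move between tree neighbors we use the following standard lemma.

\begin{lemma}[after \cite{AKLLR}]\label{lem:sequence}
There is a sequence of $R^{O(1)}$ directions with the following property. For every connected set $Z\subset\Z^d\cap[-2R,2R]^d$ and every start in $Z$, following the sequence while skipping steps that would leave $Z$ visits all of $Z$.
\end{lemma}

\begin{proof}
Let $n=(4R+1)^d$. Random directions produce a random walk on a $2d$-regular graph with loops, whose expected cover time is at most $2dn^2$. So $4dn^2$ steps succeed with probability at least $1/2$ from any start, and $8dn^3$ steps fail with probability at most $4^{-n}$. There are at most $n2^n<4^n$ choices of $Z$ and start.
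\end{proof}

The algorithm works in rounds. Between rounds it stores a nonzero vector $g\in\Z^d\cap[-R,R]^d$. Fix a cyclic order on these vectors.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{One round of \texttt{PatrolConvex}}
\begin{enumerate}[nosep]
\item Call the current vertex $x$, and set the stored offset from $x$ to zero.
\item For each vector $g'$ in cyclic order, starting after $g$ and ending with $g$:
\begin{enumerate}[nosep]
\item If $y=x+g'$ is not reachable inside $X\cap\mathcal{Q}(x,2R)$, go to the next $g'$.
\item Compute $\pi(x)$, travel to $y$, and compute $\pi(y)$.
\item If $\pi(x)=y$ or $\pi(y)=x$, set $g=-g'$ and end the round. Otherwise return to $x$.
\end{enumerate}
\end{enumerate}}}
\medskip

\begin{theorem}\label{thm:upper}
Fix $d\ge1$. For every $H\ge2$, \texttt{PatrolConvex} patrols every convex region $X\subset\Z^d$ of height at most $H$, using sensing range $1$ and $O(\log H)$ bits. It depends only on $d$ and $H$, and visits every vertex within $H^{O(1)}|X|$ steps.
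\end{theorem}

\begin{proof}
During a round, $\Robot$ tracks its offset from $x$. It can therefore follow the sequence of Lemma~\ref{lem:sequence} while skipping the steps that would leave $X$ or a prescribed cube. One such pass suffices to compute a value of $\pi$, to test reachability, or to travel to a reachable offset. A further pass returns $\Robot$ to where the first began. A round needs a constant number of offsets and counters, each of size $H^{O(1)}$. This gives the memory bound.

All loops are controlled by bounded counters, and we end the round if a register overflows or holds an invalid value. Hence, from any initial memory state, a fresh round begins within $H^{O(1)}$ steps. Every subsequent round also takes $H^{O(1)}$ steps and crosses one edge of $\mathcal{T}$. After the first such crossing, $\Robot$ always leaves a vertex by the tree edge that cyclically follows the one by which it arrived. This is the tour around $\mathcal{T}$, which visits all vertices in every $2(|X|-1)$ rounds.
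\end{proof}

\begin{corollary}
Fix $d\ge5$, and let $C$ be the constant of Theorem~\ref{thm:lower}. For large $H$ and $1\le V\le H^{1/(2C)}$, the worst-case memory needed to patrol a convex region of $\Z^d$ of height at most $H$ with range $V$ is $\Theta(\log H)$ bits. This holds whether or not the algorithm may depend on the region.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} with $b=\lfloor(\log_2H)/(2C)\rfloor$, and set the remaining $d-5$ coordinates to zero.
\end{proof}

\section{Discussion}

Our results explain how far the behavior of boxes extends to other convex regions. In fixed dimension, any fixed finite set of rational wall directions allows patrolling with constant memory, in time linear in the number of vertices. Convexity by itself gives no such guarantee: from dimension five on, the worst-case memory is proportional to the number of bits in the wall directions.

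Several questions remain. Constant memory suffices for convex regions in the plane (Appendix~\ref{app}), and we do not know whether it suffices in dimensions three and four. Our hard regions are obtained by a probabilistic argument, the constant $C$ is enormous, and we do not bound their number of walls by a constant. We have also not determined how the constant in Theorem~\ref{thm:upper} must depend on $d$. The case $H=1$ is of particular interest, since for boxes there is no dependence on $d$ at all \cite{ARB}.

\begin{thebibliography}{99}
\bibitem{AKLLR} R. Aleliunas, R. Karp, R. Lipton, L. Lov\'asz and C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. \emph{FOCS}, 1979.
\bibitem{ARB} M. Amir, D. Rabinovich and A. M. Bruckstein. Patrolling grids with a bit of memory. arXiv:2307.09214, 2023.
\bibitem{ABR} H. Antelmann, L. Budach and H.-A. Rollik. On universal traps. \emph{Elektronische Informationsverarbeitung und Kybernetik} 15, 1979.
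\bibitem{AF} D. Avis and K. Fukuda. Reverse search for enumeration. \emph{Discrete Applied Mathematics} 65, 1996.
\bibitem{BK} M. Blum and D. Kozen. On the power of the compass (or, why mazes are easier to search than graphs). \emph{FOCS}, 1978.
\bibitem{BS} M. Blum and W. Sakoda. On the capability of finite automata in 2 and 3 dimensional space. \emph{FOCS}, 1977.
\bibitem{Budach} L. Budach. Automata and labyrinths. \emph{Mathematische Nachrichten} 86, 1978.
\bibitem{CGST} W. Cook, A. M. H. Gerards, A. Schrijver and \'E. Tardos. Sensitivity theorems in integer linear programming. \emph{Mathematical Programming} 34, 1986.
\bibitem{CGOSZ} W. Czerwi\'nski, R. Guttenberg, {\L}. Orlikowski, H. Sinclair-Banks and Y. Zheng. Exploring VASS parameterised by geometric dimension. arXiv:2602.15483, 2026.
\bibitem{DHK} Y. Disser, J. Hackfeld and M. Klimm. Tight bounds for undirected graph exploration with pebbles and multiple agents. \emph{Journal of the ACM} 66, 2019.
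\bibitem{EW} F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{SODA}, 2018.
\bibitem{FIPPP} P. Fraigniaud, D. Ilcinkas, G. Peer, A. Pelc and D. Peleg. Graph exploration by a finite automaton. \emph{Theoretical Computer Science} 345, 2005.
\bibitem{GS} V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. \emph{Functional Analysis and Its Applications} 14, 1980.
\bibitem{LMT} K.-J. Lange, P. McKenzie and A. Tapp. Reversible space equals deterministic space. \emph{Journal of Computer and System Sciences} 60, 2000.
\bibitem{Langton} C. G. Langton. Studying artificial life with cellular automata. \emph{Physica D} 22, 1986.
\bibitem{Leroux} J. Leroux. Vector addition system reversible reachability problem. \emph{Logical Methods in Computer Science} 9, 2013.
\bibitem{Rackoff} C. Rackoff. The covering and boundedness problems for vector addition systems. \emph{Theoretical Computer Science} 6, 1978.
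\bibitem{Reingold} O. Reingold. Undirected connectivity in log-space. \emph{Journal of the ACM} 55, 2008.
\bibitem{Rollik} H.-A. Rollik. Automaten in planaren Graphen. \emph{Acta Informatica} 13, 1980.
\bibitem{Sipser} M. Sipser. Halting space-bounded computations. \emph{Theoretical Computer Science} 10, 1980.
\bibitem{Windisch} T. Windisch. The fiber dimension of a graph. arXiv:1601.04527, 2016.
\end{thebibliography}

\appendix
\section{Appendix - Patrolling Thick Regions}\label{app}

Call a convex region $X$ \emph{thick} if it is a union of translates of $\{0,1\}^d$. The following observation shows that thick regions cannot give unbounded memory in a fixed dimension.

\begin{theorem}
For every $d$, one algorithm with $O(d)$ bits and range $1$ patrols all thick convex regions of $\Z^d$. For $d\le2$ it patrols all convex regions.
\end{theorem}

\begin{proof}
As in \cite{ARB}, a \emph{$j$-floor} is a nonempty subset of $X$ obtained by fixing the last $d-j$ coordinates. We first show that all floors are connected. This is immediate for $d\le2$.

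If $X$ is thick, let $D$ be the convex hull of the lowest corners of its unit cubes. Then $X=(D+[0,1]^d)\cap\Z^d$. Each $j$-floor therefore has the form $(D'+[0,1]^j)\cap\Z^j$ for a convex set $D'$. For $z\in D'$, the set $(z+[0,1]^j)\cap\Z^j$ is a nonempty box, and it contains the corresponding box of every point sufficiently close to $z$. The component containing this box is thus locally constant as $z$ varies, and hence constant on $D'$. So the floor is connected.

Define procedures that visit the current $j$-floor and then halt. For $j=0$, do nothing. For $j\ge1$, use the procedure for $j-1$ to search for a step that decreases $x_j$, and take it. Repeat until the search fails. Then alternate a complete visit of the current $(j-1)$-floor with a search for a step that increases $x_j$, again taking the step, until the search fails. Since floors are connected, this visits the whole $j$-floor. Each level of recursion stores one of three modes, and the procedure halts from any initial choice of modes. Repeating the procedure for $j=d$ patrols $X$.
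\end{proof}

\end{document}
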